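# The Price of Artificial Strong Convexity in Nonconvex Bi-Level Optimization: A Phase Transition in the Dimension of the Solution Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower-level loss that satisfies only the Polyak–Łojasiewicz (PL) condition can be made strongly convex by a proximal term, at the cost of auxiliary variables. We ask what strong convexity costs without them. How ill-conditioned must a strongly convex loss be if its minimizer stays near the lower-level solution set for all $\|x\|\le R$? We show that the answer is governed by the dimension $m$ of the solution sets. For $m=1$, the worst-case growth exponent in $R$ is exactly $d_y-1$, where $d_y$ is the number of lower-level variables. For $m=2$, the exponent is still bounded independently of the condition number. For $m\ge3$, no such bound exists, even with two upper-level variables, four lower-level variables, and a single least-squares residual. The same classification holds for the best Lipschitz constant of a single-valued solution map $y^*(x)$.

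## 1. Introduction

We consider the bi-level problem

$$\min_{x\in\mathbb R^{d_x},\;y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $g$ is PL in $y$ with condition number $\kappa$. In the decentralized setting, $g$ is the average of the workers' losses.

Kwon et al. (2024) handle Eq. (1) with a proximal term whose center is an additional variable. Zhang et al. (2026) call this *artificial strong convexity*, and they give it up in order to save that variable. A third option has not been examined: keep strong convexity and drop the variable, by replacing $g$ with a strongly convex surrogate that depends on $(x,y)$ alone. This suggests the question: *What condition number must such a surrogate have?*

An equivalent question arises in the analysis of Zhang et al. (2026). Their Lemma A.2 shows that the sets $Y^*(x)$ move at speed at most $\kappa$. The proof of their Lemma A.3 then uses a single-valued $y^*(x)$ with the same Lipschitz constant. We show that the best Lipschitz constant of such a map equals, up to a constant factor, the best condition number of a surrogate.

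**Challenges in upper bounds: the standard choice of $y^*(x)$ is sensitive to $\kappa$.** One can define $y^*(x)$ by running gradient flow from a fixed point. Grönwall's inequality then bounds its Lipschitz constant on the ball of radius $R$ by $R^{O(\kappa)}$. Removing $\kappa$ from the exponent calls for a different construction.

**Challenges in lower bounds: every choice of $y^*(x)$ must be defeated.** Solution sets can be long and winding. In fixed dimension, however, a ball of radius $R$ holds only $O(R^{d_y})$ of their volume, so size alone cannot produce large exponents.

**Contributions.** For $d_x\ge2$ and $m<d_y$, we obtain the following worst-case exponents over all condition numbers.

| Dimension $m$ of $Y^*(x)$ | Worst-case exponent of $R$ |
|---|---|
| $0$ | $0$ (known) |
| $1$ | exactly $d_y-1$ |
| $2$ | between $d_y-2$ and $(2d_x+1)d_y$ |
| $\ge3$ | infinite |

Thus we determine, for every triple $(d_x,d_y,m)$, whether an exponent independent of $\kappa$ exists.

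## 2. Related Work

### 2.1. Solution Maps under the PL Condition

Lipschitz continuity of $Y^*(x)$ in the Hausdorff distance is a standard tool (Nouiehed et al., 2019; Kwon et al., 2024; Chen et al., 2024). Masiha et al. (2025) extend it to a local PL condition. Arbel and Mairal (2022) prove that the gradient-flow selection is differentiable near local minima of coercive Morse–Bott functions. These results do not determine the best selection on a large ball.

The closest structural work is that of Boumal, Criscitiello and Rebjock (2026). They show that a smooth PL function is a convex quadratic after a change of variables if $m\le2$, and that this can fail for $m\ge3$. Their theorems concern a single function and give no bound on the change of variables. Our threshold is quantitative and does not follow from theirs. In all our hard instances, each $g(x,\cdot)$ *is* a reparametrized convex quadratic.

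### 2.2. Geometric Tools

Our construction for curves adapts McShane's (1934) extension formula. The one for surfaces uses the grid drawings of de Fraysseix, Pach and Pollack (1990).

Our hard instances use a substitution in the style of the von Koch curve. Self-similar hypersurfaces of $\mathbb R^4$ built from nested tori are due to Semmes (1996). The counting argument in Lemma A.5 comes from Freedman and Skora (1987); see also Heinonen and Wu (2010). Stretching loops by moving obstacles is the mechanism of topological stirring (Boyland et al., 2000).

## 3. Algorithm Design

### 3.1. Problem Reformulation

**Terminology.** $B_R$ is the closed ball of radius $R$ about the origin, and $\nabla_2$ is the gradient in $y$. We write $\pi_x(y)$ for the limit of the flow $\dot y=-\nabla_2g(x,y)$ started at $y$. A *selection* is a map $s$ with $s(x)\in Y^*(x)$. Let $\Gamma_g(R)$ be the infimum of the Lipschitz constants of selections on $B_R$.

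A *surrogate* on $B_R$ is a function $\tilde g(x,y)$ with three properties:

- it is $\tilde\mu$-strongly convex in $y$;
- $\nabla_2\tilde g$ is $\tilde\ell$-Lipschitz in $(x,y)$;
- its minimizer is within distance $1$ of $Y^*(x)$ for every $x\in B_R$.

Let $\tilde\kappa_g(R)$ be the infimum of $\tilde\ell/\tilde\mu$ over all surrogates. The tolerance $1$ could be any fixed number.

**Lemma 3.1.** *Under Assumptions 4.1–4.2, $c\,\Gamma_g(R)\le\tilde\kappa_g(R)\le1+\Gamma_g(R)$, where $c>0$ depends only on $\kappa$.*

We therefore study the exponent

$$\gamma(g)=\limsup_{R\to\infty}\frac{\log\tilde\kappa_g(R)}{\log R}=\limsup_{R\to\infty}\frac{\log(1+\Gamma_g(R))}{\log R}.\tag{2}$$

### 3.2. Our Algorithm

When $m=1$, each $Y^*(x)$ is an embedded line, and these lines can be ordered consistently (Lemma A.2). Call a selection on $B_R$ an *$(r,\delta)$-selection* if $\|x-x'\|\le\delta$ implies $\|s(x)-s(x')\|\le r$. It need not be continuous. Algorithm 1 refines such a selection. It is an existence construction, and we make no claim about its running time.

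---
**Algorithm 1** Refinement of a selection along solution curves

**Input:** $M\ge1$ and an $(r,\delta)$-selection $s$ with $\delta\le r/M$. Set $C_0=2(145\kappa^4)^{d_y}$, $\epsilon=r/M$ and $\delta'=\delta/(C_0M^{d_y})$.

1. Choose a finite $A\subset B_R$ such that every point of $B_R$ is at distance less than $\delta'$ from $A$.
2. For $a\in A$, set $p_{a,0}=s(a)$. Let $p_{a,i+1}$ be the first point of $Y^*(a)$ after $p_{a,i}$ at Euclidean distance $\epsilon$ from it.
3. For $\|x-a\|\le\delta$, set $s_a(x)=\pi_x(p_{a,i})$ with $i=\lfloor\|x-a\|/\delta'\rfloor$.
4. Return $s'(x)=\min\{s_a(x):a\in A,\ \|x-a\|\le\delta\}$, in the order of $Y^*(x)$.

---

### 3.3. Key Innovations in Algorithm 1

Step 4 is McShane's formula $\min_a\{s(a)+\Lambda\|x-a\|\}$, with addition replaced by a walk along a solution curve. A packing argument limits the number of steps to $O(M^{d_y})$. The condition number enters only through $C_0$, which does not depend on $M$. Taking $M$ large therefore removes $\kappa$ from the exponent.

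## 4. Sensitivity Analysis

### 4.1. Assumptions

**Assumption 4.1.** The function $g$ is $C^\infty$, and its gradient and Hessian are $\ell$-Lipschitz in $(x,y)$.

**Assumption 4.2.** The value $\hat g(x)=\inf_yg(x,y)$ is finite, and $\|\nabla_2g\|^2\ge2\mu(g-\hat g)$ everywhere, with $0<\mu\le\ell$.

We set $\kappa=\ell/\mu$. These are the properties of the averaged lower-level loss used by Zhang et al. (2026), with $C^\infty$ added for convenience. No bound on higher derivatives is assumed. All the sets $Y^*(x)$ are manifolds of the same dimension $m$ (Lemma A.1).

### 4.2. Growth Rate

**Theorem 4.3.** *Let $\gamma^*$ be the supremum of $\gamma(g)$ over all $g$ with given $(d_x,d_y,m)$ that satisfy Assumptions 4.1–4.2 for some $\ell,\mu$. If $d_x=1$ or $m\in\{0,d_y\}$, then $\gamma^*=0$. Otherwise:*

*(a) if $m=1$, then $\gamma^*=d_y-1$;*

*(b) if $m=2$, then $d_y-2\le\gamma^*\le(2d_x+1)d_y$;*

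*(c) if $m\ge3$, then $\gamma^*=\infty$.*

*The lower bounds hold for least-squares losses $g=\frac12\|E(x,y)\|^2$ in which the Jacobian of $E$ in $y$ has full row rank, with singular values bounded above and away from zero.*

*Remark 4.4.* The gradient-flow selection gives $\gamma(g)\le4\kappa$ (Lemma A.1). Parts (a) and (b) remove $\kappa$ from the exponent, although it remains in the constant factor. Part (c) shows that this is impossible for $m\ge3$.

*Remark 4.5.* The hard instances have uniformly conditioned tangent kernels, which is the mechanism behind the PL condition for wide networks (Liu et al., 2022). With $f=0$, identical workers and exact gradients, they satisfy the assumptions of Zhang et al. (2026).

*Remark 4.6.* A globally Lipschitz $y^*(x)$ can fail to exist already for $d_x=d_y=2$. The conclusion of Lemma A.3 of Zhang et al. (2026) is unaffected. Indeed, $\nabla\hat g(x)=\nabla_1g(x,y)$ at every $y\in Y^*(x)$ (Nouiehed et al., 2019), so minimizers may be chosen separately for each pair of parameters.

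### 4.3. Key Innovations in Sensitivity Analysis

**Upper bounds.** Part (a) rests on the following lemma.

**Lemma 4.7.** *If $m=1$, Algorithm 1 returns a $(C_0r/M,\ \delta/(C_0M^{d_y}))$-selection.*

For part (b), we triangulate a solution surface and redraw it on an integer grid. This produces a metric of nonpositive curvature with only polynomial distortion. Selections can then be extended along geodesics.

**Lower bounds.** For part (c), we place obstacles in the solution set that have small volume but are very expensive for a disc to cross. One upper-level coordinate forces every selection to trace a loop. The other stirs the obstacles. A selection must then either cross an obstacle or let its loop stretch exponentially.

## 5. Conclusions

Without auxiliary variables, the price of artificial strong convexity has an exponent independent of $\kappa$ when the solution sets are curves or surfaces. It has no such exponent from dimension three on. The exponent is determined exactly for curves. Its exact value for surfaces remains open.

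## References

- Arbel, M., Mairal, J. Non-convex bilevel games with critical point selection maps. NeurIPS, 2022.
- Attie, O. Quasi-isometry classification of some manifolds of bounded geometry. *Math. Z.*, 1994.
- Boumal, N., Criscitiello, C., Rebjock, Q. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- Bowditch, B. Bilipschitz triangulations of Riemannian manifolds. Preprint, 2020.
- Boyland, P., Aref, H., Stremler, M. Topological fluid mechanics of stirring. *J. Fluid Mech.*, 2000.
- Bridson, M., Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- Chen, L., Xu, J., Zhang, J. On finding small hyper-gradients in bilevel optimization. COLT, 2024.
- de Fraysseix, H., Pach, J., Pollack, R. How to draw a planar graph on a grid. *Combinatorica*, 1990.
- Farb, B., Margalit, D. *A Primer on Mapping Class Groups*. Princeton, 2012.
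- Freedman, M., Skora, R. Strange actions of groups on spheres. *J. Differential Geom.*, 1987.
- Heinonen, J., Wu, J.-M. Quasisymmetric nonparametrization and spaces associated with the Whitehead continuum. *Geom. Topol.*, 2010.
- Hirsch, M. *Differential Topology*. Springer, 1976.
- Kra, I. On the Nielsen–Thurston–Bers type of some self-maps of Riemann surfaces. *Acta Math.*, 1981.
- Kwon, J., Kwon, D., Wright, S., Nowak, R. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.
- Liu, C., Zhu, L., Belkin, M. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.
- Masiha, S., Shen, Z., Kiyavash, N., He, N. Superquantile-Gibbs relaxation for minima-selection in bilevel optimization. arXiv:2505.05991, 2025.
- McShane, E. Extension of range of functions. *Bull. AMS*, 1934.
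- Nouiehed, M., Sanjabi, M., Huang, T., Lee, J., Razaviyayn, M. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
- Rebjock, Q., Boumal, N. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2024.
- Semmes, S. Good metric spaces without good parameterizations. *Rev. Mat. Iberoam.*, 1996.
- Thurston, W. *The Geometry and Topology of Three-Manifolds*. Princeton lecture notes, 1979.
- Zhang, Y., Zhang, X., Thai, M. T., Wu, J., Gao, H. Convergence analysis of decentralized Hessian-/Jacobian-free algorithm for nonconvex stochastic bi-level optimization. ICML, 2026.

# A. Appendix

## A.1. Proof Sketch

**Step 1:** We show that gradient flow turns approximate selections into exact ones (A.2).

**Step 2:** We prove the upper bounds for curves (A.3) and surfaces (A.4).

**Step 3:** We turn a self-similar pattern into a PL instance (A.5).

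**Step 4:** We choose patterns for $m=1$ (A.6) and $m=3$ (A.7).

Throughout, $n=d_y$. Positive constants $c,C$ may depend on the instance, but never on $R$ or on the depth $k$ introduced in A.5.

## A.2. Fundamental Lemmas

**Lemma A.1.** *The limit $\pi_x(y)\in Y^*(x)$ exists, and the following hold.*

*(a) If $\bar y\in Y^*(\bar x)$, then $\|\pi_x(y)-y\|\le\kappa(\|x-\bar x\|+\|y-\bar y\|)$.*

*(b) The local Lipschitz constant of $\pi$ at $(x,y)$ is at most $4\kappa(1+\kappa\operatorname{dist}(y,Y^*(x)))^{4\kappa}$. Hence, if $u$ is $\Lambda$-Lipschitz on a convex set and $\operatorname{dist}(u(x),Y^*(x))\le D$, the selection $\pi_x(u(x))$ is $4\kappa(1+\kappa D)^{4\kappa}(1+\Lambda)$-Lipschitz.*

*(c) Each $Y^*(x)$ is a contractible, properly embedded manifold whose dimension does not depend on $x$. On it, the kernel of $\nabla^2_{22}g$ is the tangent space, and the other eigenvalues are at least $\mu$.*

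*Proof.* (a) Along the flow, $G=g-\hat g$ satisfies $\dot G\le-2\mu G$ and $\frac d{dt}\sqrt G\le-\sqrt{\mu/2}\,\|\dot y\|$. So the flow converges to a minimizer $y_\infty$, and

$$\|y(t)-y_\infty\|\le\sqrt{2G(t)/\mu}\le e^{-\mu t}\|\nabla_2g(x,y)\|/\mu.\tag{3}$$

Take $t=0$ and use $\nabla_2g(\bar x,\bar y)=0$.

(b) Let $J(t)$ be the derivative of $y(t)$ with respect to $(x,y)$ in a unit direction $(h,v)$. Let $A(t)$ be the Jacobian of $\nabla_2g$ at $(x,y(t))$, so that $\dot J=-A(t)(h,J)$.

By (a), the quotients $(\pi_{x+\epsilon h}(y_\infty)-y_\infty)/\epsilon$ have a limit point $j$ as $\epsilon\to0$. It satisfies $\|j\|\le\kappa$ and $A(\infty)(h,j)=0$. Put $a=\kappa\operatorname{dist}(y,Y^*(x))$. By Eq. (3),

$$\|A(t)-A(\infty)\|\le\ell\min\{2,ae^{-\mu t}\}\le\frac{4\ell ae^{-\mu t}}{2+ae^{-\mu t}}=:\eta(t),\qquad\int_0^\infty\eta\le4\kappa\log(1+a).$$

Since $\nabla_{22}^2g(x,y_\infty)\succeq0$, we have $\frac d{dt}\|J-j\|\le\eta(t)(\|J-j\|+1+\kappa)$. Grönwall's inequality gives $\|J(t)\|\le4\kappa(1+a)^{4\kappa}$. This bound is uniform in $t$, so it passes to the limit map.

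(c) The set is a properly embedded manifold by Theorem 1.2 of Boumal et al. (2026). The Hessian statement is Corollary 2.17 of Rebjock and Boumal (2024). The set is a retract of $\mathbb R^n$ through $\pi_x$, so it is contractible. The eigenvalue gap makes the rank of $\nabla_{22}^2g(x,\pi_x(0))$ locally constant, hence constant. ∎

*Proof of Lemma 3.1.* The minimizer of a surrogate is $(\tilde\ell/\tilde\mu)$-Lipschitz, and $\tilde\ell/\tilde\mu\ge1$. Lemma A.1(b) with $D=1$ gives the first inequality. For the second, a selection $s$ yields the surrogate $\frac12\|y-s(x)\|^2$. ∎

## A.3. Upper Bound for Curves

**Lemma A.2.** *If $m=1$, the lines $Y^*(x)$ can be ordered so that:*

*(i) if $p\le q\le p'$ in $Y^*(x)$, then $\|q-p\|\le2\kappa\|p'-p\|$;*

*(ii) if $p\le q$ in $Y^*(x)$, $q'\le p'$ in $Y^*(x')$, and $\|x-x'\|,\|p-p'\|,\|q-q'\|\le\eta$, then $\|p-q\|\le6\kappa\eta$.*

*Proof.* The kernel of $\nabla_{22}^2g(x,\pi_x(y))$ is a locally Lipschitz line field on a Euclidean space. It is therefore spanned by a locally Lipschitz unit vector field. Parametrize $Y^*(x)$ by the integral curve $c(x,\cdot)$ through $\pi_x(0)$, and order points by their parameters.

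The map $c$ is continuous. The parameter of $p\in Y^*(x)$ is also continuous in $(x,p)$. Indeed, suppose $(x_i,p_i)\to(x,c(x,t))$. Applying $\pi_{x_i}$ to the segment from $p_i$ to $c(x_i,t)$ joins these points inside $Y^*(x_i)$ by a path whose length tends to zero.

(i) The image of the segment $[p,p']$ under $\pi_x$ is connected, so it contains $q$. Apply Lemma A.1(a).

(ii) Put $x_t=(1-t)x+tx'$ and $p_t=\pi_{x_t}((1-t)p+tp')$, and define $q_t$ likewise. By continuity of the parameter, $p_t=q_t$ for some $t\in[0,1]$. Lemma A.1(a) gives $\|p_t-p\|,\|q_t-q\|\le3\kappa\eta$. ∎

*Proof of Lemma 4.7.* The points $p_{a,i}$ exist because the line is properly embedded. By Lemma A.2(i), they are pairwise at distance at least $\epsilon/(2\kappa)$. Also, $p_{a,0},\dots,p_{a,i}$ lie within $2\kappa\|p_{a,i}-p_{a,0}\|$ of $p_{a,0}$. Comparing volumes gives

$$i+1\le\big(1+8\kappa^2\|p_{a,i}-p_{a,0}\|/\epsilon\big)^n.\tag{4}$$

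In Step 3 we have $\|s_a(x)-p_{a,i}\|\le\kappa\delta\le\kappa\epsilon$.

We first show that any $a$ attaining the minimum in Step 4 has $\|x-a\|\le\delta/2$. Choose $b\in A$ with $\|x-b\|<\delta'$. Then $s_b(x)=\pi_x(s(b))$, so

$$\|s_b(x)-s(a)\|\le\kappa\epsilon+2r\le3\kappa r.$$

We have $s(a)\le p_{a,i}$ in $Y^*(a)$ and $s_a(x)\le s_b(x)$ in $Y^*(x)$. Lemma A.2(ii) gives $\|p_{a,i}-p_{a,0}\|\le18\kappa^2r$. By Eq. (4),

$$\|x-a\|<(i+1)\delta'\le(145\kappa^4M)^n\delta'=\delta/2.$$

Now let $\|x-x'\|\le\delta'$, and let $a,a'$ attain the minima at $x,x'$. Both $s_a$ and $s_{a'}$ are defined at both points. The index in Step 3 changes by at most one, so each of the two maps changes by at most $3\kappa\epsilon$.

Since $s_a(x)\le s_{a'}(x)$ and $s_{a'}(x')\le s_a(x')$, Lemma A.2(ii) gives $\|s_a(x)-s_{a'}(x)\|\le18\kappa^2\epsilon$. Hence $\|s'(x)-s'(x')\|\le21\kappa^2\epsilon\le C_0r/M$. ∎

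**Iteration.** Fix $M>C_0$ and $y_0\in Y^*(0)$. The map $x\mapsto\pi_x(y_0)$ is an $(r_0,r_0/M)$-selection with $r_0=2\kappa R$. Lemma 4.7 preserves the condition $\delta\le r/M$. After $\lceil\log r_0/\log(M/C_0)\rceil$ applications, we obtain a $(1,\delta)$-selection $s$ with $\delta\le1$ and

$$1/\delta\le C_MR^{\nu-1},\qquad\nu=\frac{\log(C_0M^n)}{\log(M/C_0)}.$$

Extend $s$ to $\mathbb R^{d_x}$ by composing with the projection onto $B_R$. Interpolate it multilinearly on a grid with cells of diameter $\delta$. The result is $C/\delta$-Lipschitz and within distance $1$ of $s$. Lemma A.1(b) gives $\Gamma_g(R)\le C/\delta$. Letting $M\to\infty$ yields

$$\gamma(g)\le n-1\qquad(m=1).\tag{5}$$

## A.4. Upper Bound for Surfaces

We use three known facts.

- **Triangulation** (Attie, 1994; Bowditch, 2020). A complete Riemannian surface with bounded curvature and injectivity radius bounded below is bi-Lipschitz homeomorphic to a simplicial complex of unit equilateral triangles. The constant depends only on these bounds.
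- **Grid drawing** (de Fraysseix et al., 1990). A simple plane graph with $V$ vertices has a straight-line drawing with the same faces on an $O(V)\times O(V)$ integer grid.
- **Nonpositive curvature** (Bridson and Haefliger, 1999, Chapters II.2 and II.5). A compact, connected, simply connected planar polyhedron is CAT(0) in its length metric $d$. In particular, its geodesics are unique. Two geodesics $\alpha,\alpha'$ on $[0,1]$ with a common origin satisfy $d(\alpha(t),\alpha'(t))\le t\,d(\alpha(1),\alpha'(1))$.

**Lemma A.3.** *Let $m=2$, $S=Y^*(a)$, $r\ge1$ and $V=r^n$, and suppose $S$ meets $B_r$. There are a set $D$ with $S\cap B_r\subset D\subset S\cap B_{Cr}$ and a CAT(0) metric $d$ on $D$ such that:*

*(i) $\|p-q\|\le CV\,d(p,q)$;*

*(ii) the $d$-length of a curve in $D$ is at most $CV$ times its Euclidean length;*

*(iii) the $d$-diameter of $D$ is at most $CV^2$.*

*Proof.* The surface $S$ is complete and contractible, so it is homeomorphic to the plane. Differentiating $\nabla_2g=0$ twice along a unit-speed geodesic shows, by Lemma A.1(c), that its acceleration is at most $\kappa$. The Gauss equation then bounds the curvature. Geodesic loops have length at least $1/\kappa$, so Klingenberg's lemma bounds the injectivity radius below.

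Triangulate $S$ as above. Applying $\pi_a$ to segments shows that intrinsic and Euclidean distances are comparable when the latter is at most $1$. The vertices are thus $c$-separated in $\mathbb R^n$, and $B_{Cr}$ contains $O(V)$ of them.

Let $D_0$ be the union of the triangles that meet the connected set $\pi_a(B_r)$. Then $S\cap B_r\subset D_0\subset B_{r_1}$ with $r_1=Cr$. Let $D$ be $D_0$ together with the bounded components of $S\setminus D_0$.

For a point in such a component, some loop of $D_0$ has nonzero winding number about it. That loop contracts inside $\pi_a(B_{r_1})$, so the point belongs to $\pi_a(B_{r_1})\subset B_{Cr}$. Hence $D$ is a simply connected complex with $O(V)$ vertices.

Draw $D$ on the grid and let $d$ be the resulting length metric. Each triangle has sides $O(V)$ and area at least $1/2$. The affine map to it from a unit equilateral triangle therefore has norm $O(V)$, and so does its inverse. This proves (i) and (ii). Any two points are joined by $O(V)$ segments of length $O(V)$, which proves (iii). ∎

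**Extension over faces.** Translate so that $0\in Y^*(0)$. Let $R$ be an integer and $V=R^n$, and tile $[-R,R]^{d_x}$ by unit cubes. We construct a selection on the $j$-dimensional faces that has norm at most $CR$ and is $CV^{2j+1}$-Lipschitz on each face. At vertices, set $s(x)=\pi_x(0)$.

Let $Q$ be a $j$-face with center $a$, and put $\tilde s=\pi_a\circ s$ on $\partial Q$. Then $\|\tilde s-s\|\le C$. Apply Lemma A.3 with $r=CR$. The map $\tilde s:\partial Q\to(D,d)$ is $CV^{2j}$-Lipschitz. For $j=1$ this follows from (iii). For $j\ge2$ it follows from (ii) and Lemma A.1(b), because two points of $\partial Q$ are joined in $\partial Q$ by a path of length comparable to their distance.

Fix $o\in D$. For $x\in\partial Q$, define $u(a+t(x-a))$ as follows:

- for $t\le1/2$, take the point at fraction $2t$ of the geodesic from $o$ to $\tilde s(x)$;
- for $t\ge1/2$, interpolate linearly from $\tilde s(x)$ to $s(x)$.

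By the CAT(0) inequality, (iii) and (i), the map $u$ is $CV^{2j+1}$-Lipschitz. It stays within distance $C$ of $Y^*(a)$, hence within distance $C$ of $Y^*(x)$ for all $x\in Q$. So $\pi_x(u(x))$ is the required extension. At $j=d_x$ we obtain

$$\gamma(g)\le(2d_x+1)n\qquad(m=2).\tag{6}$$

## A.5. Construction of Hard Instances

Write $y=(y',y'')\in\mathbb R^m\times\mathbb R^{n-m}$ and $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathbf e$ be the first coordinate vector. A *pattern* consists of:

1. a compact set $U\subset\mathbb R^n$ and a ratio $\lambda\in(0,1/2]$;
2. maps $\sigma_i(y)=p_i+\lambda y$, for $1\le i\le M$, that send $U$ to disjoint subsets of $\operatorname{int}U$;
3. a smooth isotopy $\psi_t$ of $\mathbb R^n$, compactly supported in $\operatorname{int}U$, equal to the identity for $t\le0$ and constant for $t\ge1$, such that $e_i=\psi_1\circ\sigma_i$ satisfies
$$e_i(y)''=\lambda y''\quad\text{on }U;\tag{7}$$
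4. finitely many smooth 1-periodic curves $c_l:\mathbb R\to\mathbb T^m$ such that, for each $v$, the sets $U+c_l(v)$ embed disjointly in $\mathbb T^m\times\mathbb R^{n-m}$.

For a word $w=(i_1,\dots,i_j)$, write $\sigma_w=\sigma_{i_1}\cdots\sigma_{i_j}$ and $e_w=e_{i_1}\cdots e_{i_j}$. Put $\Psi_0=\mathrm{id}$. Let $\Psi_k$ equal $e_i\Psi_{k-1}\sigma_i^{-1}$ on $\sigma_i(U)$ and $\psi_1$ elsewhere. This is a diffeomorphism supported in $U$, and

$$\Psi_k\circ\sigma_w=e_w\quad\text{on }U,\qquad|w|=k.\tag{8}$$

Let $\Psi_{k,v}$ be the diffeomorphism of $\mathbb T^m\times\mathbb R^{n-m}$ that acts as a translate of $\Psi_k$ on each $U+c_l(v)$ and as the identity elsewhere.

**Lemma A.4.** *For every pattern there is a loss $g=\frac12\|E\|^2$ as in Theorem 4.3, with $d_x=2$ and $m$-dimensional solution sets, that has the following property. Let $k$ be a large perfect square, $N=k^2$ and $R=(2N+5)\lambda^{-k}$. Then there is a smooth map*

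$$z:\mathcal A=\mathbb T\times[-N,N]\to\mathbb T^m\times\mathbb R^{n-m}$$

*with Lipschitz constant at most $L=CN(1+\Gamma_g(R))$ such that each loop $z(\cdot,v)$ has homotopy class $\mathbf e$, and $\phi(\theta,v)=\Psi_{k,v}(z(\theta,v))$ lies in $\mathbb T^m\times\{0\}$.*

*Proof.* **Switching on the levels.** Put $P(t,y)=\psi_t(y)''-y''$ and $t_j=\sum_{i<j}\lambda^i<2$. Define

$$P_k(t,y)=\sum_{j<k}\sum_{|w|=j}\lambda^jP\big((t-t_j)/\lambda^j,\ \sigma_w^{-1}y\big),\qquad F_k=y''+P_k.$$

Given $(t,y)$, let $w$ be the longest word of length $j<k$ with $y\in\sigma_w(\operatorname{int}U)$ and $t>t_j$. If there is none, take the empty word. By Eq. (7), the terms indexed by prefixes of $w$ telescope. All other terms vanish to infinite order at $(t,y)$. So $F_k$ agrees there, with all derivatives, with

$$\lambda^jF_1\big((t-t_j)/\lambda^j,\ \sigma_w^{-1}y\big),\qquad F_1(t,y)=\psi_t(y)''.$$

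The isotopy is compactly supported. Therefore, uniformly in $k$:

- the $n-m$ singular values of $D_yF_k$ lie in $[c,C]$;
- $\|D^qF_k\|\le C\lambda^{j(1-q)}$ for $q=1,2,3$;
- $\|F_k\|\le C\lambda^j$ if $y\in U$, and $F_k=y''$ if $y\notin U$.

Moreover, $F_k(0,y)=y''$, and induction on $k$ gives $F_k(2,y)=\Psi_k(y)''$.

**Adding the parameter.** On the annulus $1\le\|x\|\le2N+5$, use the coordinates $\theta=\arg(x)/2\pi$ and $v=\|x\|-N-3$. Choose a smooth $\tau(v)$, with derivatives bounded uniformly in $k$, equal to $2$ for $|v|\le N$ and to $0$ for $|v|\ge N+1$. Set

$$E_k(x,y)=y''+\sum_l\sum_{\nu\in\mathbb Z^m}P_k\big(\tau(v),\ y+\theta\mathbf e-c_l(v)-\nu\big).$$

The lattice sum makes this well defined, and at most one term is nonzero at each point. The inner change of variables preserves $y''$ and has bounded derivatives of orders one to three. The bounds above therefore carry over to $E_k$. By the product rule, $g_k=\frac12\|E_k\|^2$ satisfies

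$$\|\nabla_2g_k\|^2\ge2c^2g_k,\qquad\|D^2g_k\|\le C,\qquad\|D^3g_k\|\le C\lambda^{-k}.$$

**Rescaling.** The annuli $\lambda^{-k}\le\|x\|\le(2N+5)\lambda^{-k}$ are disjoint as $k$ ranges over large perfect squares. Let $E=\lambda^{-k}E_k(\lambda^kx,\lambda^ky)$ on the $k$-th annulus, and $E=y''$ elsewhere. Rescaling preserves the first two bounds and makes the third uniform. So $g$ satisfies Assumptions 4.1–4.2, with $\hat g=0$.

Take a selection $s$ on $B_R$ with Lipschitz constant at most $1+\Gamma_g(R)$. On the region $|v|\le N$, mollify it and project to the nearest point of $Y^*(x)$. Since $E$ is a uniform submersion in $y$, this projection is smooth near the graph of $s$, with derivative at most $C$. So we may assume that $s$ is smooth, at the cost of a constant factor. Now set

$$z(\theta,v)=\lambda^ks(\lambda^{-k}x(\theta,v))+\theta\mathbf e.$$

The identity $E(x,s(x))=0$ says that $\phi''=0$. ∎

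In what follows we use $\log R=(1+o(1))\,k\log(1/\lambda)$ and $N=R^{o(1)}$.

## A.6. Lower Bound for Curves

Let $m=1$, $n\ge2$ and $U=[-\frac14,\frac14]^n$, with the single curve $c_1=0$. For an integer $b\ge1$, put $\lambda=1/(2b)$ and $M=b^n$.

Let the $p_i$ be the centers of the $b^n$ congruent subcubes of $U$. Let the $a_i$ be the centers of the $M$ congruent subintervals of $[-\frac14,\frac14]$, and define

$$e_i(y)=\big(a_i+y'/(2M),\ \lambda y''\big).$$

Both $(\sigma_i)$ and $(e_i)$ are families of disjoint orientation-preserving embeddings of a cube in $\operatorname{int}U$. In a connected manifold of dimension at least two, any two such families differ by a compactly supported isotopy (Hirsch, 1976, Chapter 8). This supplies $\psi_t$, and hence a pattern.

In Lemma A.4, $\phi(\cdot,0)$ is a circle map of degree one, so it is onto. By Eq. (8), the loop $z(\cdot,0)$ covers the $M^k$ disjoint segments $\sigma_w([-\frac14,\frac14]\times\{0\})$. Each has length $\lambda^k/2$. Hence $L\ge(M\lambda)^k/2$, and

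$$\gamma(g)\ge\frac{n\log b}{\log(2b)}-1.\tag{9}$$

The right side tends to $n-1$ as $b\to\infty$.

## A.7. Lower Bound in Dimension Three

A solid torus $T'\subset\operatorname{int}T$ is a *Whitehead double* in the solid torus $T$ if, up to diffeomorphism, $T$ is the exterior of one component of the Whitehead link and $T'$ is a tubular neighborhood of the other. The core of $T'$ is contractible in $T$.

The interior of $X=T\setminus\operatorname{int}T'$ has a complete hyperbolic metric of finite volume (Thurston, 1979, Chapter 3). Its two boundary tori correspond to distinct cusps, which gives the following property.

**(W)** A loop that is noncontractible on one boundary torus of $X$ is noncontractible in $X$. It is also not freely homotopic in $X$ to a loop on the other boundary torus.

Let $\phi$ be a smooth map from a surface. A circle mapped into $\partial T$ is *essential* if its image is noncontractible in $\partial T$, and *inessential* otherwise. To *cap* an inessential circle is to redefine the map on the disc it bounds, so that this disc maps into $\partial T$.

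An *essential piece for $T$* is a disc with finitely many holes that is mapped into $T$, whose outer circle is essential and whose inner circles are inessential.

**Lemma A.5** (after Freedman and Skora). *If $\phi$ is transverse to $\partial T'$, every essential piece $H$ for $T$ contains two disjoint essential pieces for $T'$.*

*Proof.* Cap the inner circles of $H$ to get a map of a disc into $T$. The preimage of $\partial T'$ is a finite union of circles. Among its inessential circles, cap the outermost ones in $\partial T'$. All circles that remain outside these caps are essential. Each region that they cut out maps into $X$ or into $T'$.

If no circle remained, the boundary loop would contract in $X$. If exactly one remaining circle were outermost, the boundary loop would be homotopic in $X$ to a loop on $\partial T'$. Both contradict (W). So at least two remaining circles are outermost, and hence at least two are innermost.

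By (W), the disc bounded by an innermost circle maps into $T'$. Removing its caps leaves an essential piece for $T'$. This piece lies in $H$, because the first caps were mapped into $\partial T$. ∎

**Stirring.** Fix $c_1\in\mathbb T^2$. Let $c_2(v)$ traverse, with period one, a smooth filling loop in $\mathbb T^2\setminus\{c_1\}$. By Kra's theorem, pushing a point along a filling loop gives a pseudo-Anosov mapping class $\beta$ of the twice-punctured torus (Kra, 1981; Farb and Margalit, 2012, Chapter 14).

Choose $r_0<1/10$ so that $c_1$ and $c_2(v)$ are always more than $5r_0$ apart. Let $S_v$ be $\mathbb T^2$ with the open $r_0$-discs about these points removed. For a free homotopy class $\alpha$ in $S_0$, let $|\alpha|$ be its least length.

**Lemma A.6.** *There are $c>0$ and $\xi>1$ such that $\max\{|\beta^N\alpha|,|\beta^{-N}\alpha|\}\ge c\,\xi^N$ whenever $\alpha$ is noncontractible in $\mathbb T^2$.*

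*Proof.* A pseudo-Anosov class has a representative that is affine, with derivative $\pm\operatorname{diag}(\xi,1/\xi)$, in a singular flat metric. The least flat length in a homotopy class is attained by a geodesic, which may touch the punctures. In the completed universal cover of the punctured torus, geodesics are exactly the chains of straight segments that meet at angles of at least $\pi$. The affine map preserves this condition, so it maps geodesics to geodesics.

The geodesic of $\alpha$ is noncontractible in the closed torus, so its length is bounded below. Hence its horizontal or its vertical variation is at least $c$. One of $\beta^{\pm N}\alpha$ therefore has flat length at least $c\,\xi^N$. Finally, flat length is at most a constant times word length, which is at most a constant times $|\cdot|$. ∎

**The pattern.** Let $m=3$ and $n=4$, and regard $c_1,c_2$ as curves in $\mathbb T^2\times\{0\}\subset\mathbb T^3$. Let $Z_r\subset\mathbb T^3$ be the product of $\mathbb T$ with the disc of radius $r$ about the origin of $\mathbb T^2$.

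Choose a Whitehead double in $Z_{r_0}$. Its core is contractible, so it lifts to a solid torus $T\subset\mathbb R^3$. Put $U=T\times[-1,1]$ and $M=1$. Fix $\sigma(y)=p+\lambda y$, with $\lambda\le1/2$, that maps $U$ into a ball contained in $\operatorname{int}U$. The ratio $\lambda$ is now an absolute constant.

Given an integer $b\ge1$, take $b$ successive Whitehead doubles inside $T$. Let $\omega$ be an orientation-preserving diffeomorphism from $T$ onto the last one, and put

$$e(y',y_4)=(\omega(y'),\lambda y_4).$$

Both $\sigma$ and $e$ embed a thickened circle in the 4-manifold $\operatorname{int}U$, and both cores are contractible. By general position, homotopic embedded circles in a 4-manifold are isotopic.

A core has two classes of oriented normal framings, since $\pi_1(SO(3))=\mathbb Z/2$. Precomposing $\omega$ with a full twist of $T$ about its core exchanges these classes and leaves the image of $\omega$ unchanged. So we may assume that the framings agree. Uniqueness of tubular neighborhoods and isotopy extension (Hirsch, 1976, Chapters 4 and 8) now give $\psi_t$ with $\psi_1\circ\sigma=e$. This completes the pattern.

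**The dichotomy.** Take $z$, $\phi$ and $L$ from Lemma A.4, and put $\phi_l=\phi-c_l(v)$. The torus $\omega^k(T)$ is obtained from $T$ by $bk$ successive Whitehead doublings. Add a small generic constant to $\phi$, so that both $\phi_l$ are transverse to the boundaries of all these tori. This changes $z$ arbitrarily little in $C^1$.

Let $\zeta:\mathcal A\to\mathbb T^2$ consist of the first two coordinates of $z$, and put $\varrho=\min_l\operatorname{dist}(\zeta,c_l(v))$. By the coarea formula and Sard's theorem, there is $r\in(r_0,2r_0)$ such that $\{\varrho=r\}$ is a finite union of circles and arcs, of total length at most $CLN$.

The map $\Psi_{k,v}$ preserves each $U+c_l(v)$ and is the identity elsewhere. So this level set equals $\bigcup_l\phi_l^{-1}(\partial Z_r)$. On each of its circles, $\zeta$ is contractible in $\mathbb T^2$. Since $\zeta$ sends the generator of $\pi_1(\mathcal A)$ to $\mathbf e$, each such circle bounds a disc in $\mathcal A$.

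*Case 1: some circle of the level set is essential.* Take an innermost essential circle. Let $H$ be its disc with the discs of the outermost circles inside it removed. Either $\varrho\ge r$ or $\varrho\le r$ throughout $H$.

In the first case, capping would contract an essential loop in the complement of the two moving cylinders. That complement is diffeomorphic to $[-N,N]\times S_0\times\mathbb T$. Its boundary tori inject on fundamental groups, so this is impossible. Hence $H$ is an essential piece for $Z_r$ under some $\phi_l$.

The torus $T$ is also a Whitehead double in $Z_r$. By Lemma A.5, $H$ contains at least $2^{bk}$ disjoint essential pieces for $\omega^k(T)$. On each of them, Eq. (8) gives

$$\omega^{-k}\circ\phi_l=\sigma^{-k}\circ(z-c_l).$$

This is a map into $T$ with derivative at most $CL\lambda^{-k}$.

Identify $T$ with the product of a circle and the unit disc. The outer boundary of a piece is contractible in $T$ but not in $\partial T$, so it is a nonzero multiple of the meridian. The inner boundaries have winding number zero. The disc coordinate therefore has nonzero degree and covers the unit disc.

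It follows that each piece has area at least $c\lambda^{2k}/L^2$. Since $\mathcal A$ has area $2N$,

$$L^2N\ge c\,2^{bk}\lambda^{2k}.\tag{10}$$

*Case 2: every circle of the level set is inessential.* On each circle and each arc, the angle of $\zeta-c_l(v)$ has a continuous real lift. Its total variation is at most $CL\cdot CLN$. So the lifts can be chosen with absolute value at most $CL^2N$.

Extend them to $\{\varrho\le r\}$ with the same bound, by Tietze's theorem. On that set, replace $\zeta$ by the point at distance $r$ from $c_l(v)$ with the extended angle. We obtain a continuous map $\zeta'$ with $\zeta'(\cdot,v)\subset S_v$, and its loops still have class $\mathbf e$ in $\mathbb T^2$.

By the length bound, there is $v\in[N-1,N]$ such that $\mathbb T\times\{v\}$ meets the level set at most $CLN$ times. Each modified arc of this loop is homotopic in $S_v$, with fixed endpoints, to an arc of length at most $CL^2N$. So the loop is homotopic in $S_v$ to one of length at most $CL^3N^2$. Transporting it to time $N$ costs a constant factor. The same argument applies at time $-N$.

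The loops at times $\pm N$ have classes $\beta^{\pm N}\alpha$, where $\alpha$ is the class at time zero. Lemma A.6 gives $L^3N^2\ge c\,\xi^N$. Since $N=k^2$, this implies Eq. (10) for large $k$.

Eq. (10) thus holds in both cases, and

$$\gamma(g)\ge\frac{b\log2}{2\log(1/\lambda)}-1.\tag{11}$$

Since $\lambda$ does not depend on $b$, the right side is unbounded.

## A.8. Proof of Theorem 4.3

If $m=0$, the unique selection is $\kappa$-Lipschitz by Lemma A.1(a). If $m=d_y$, any constant is a selection. If $d_x=1$, set $y_{i+1}=\pi_{x_{i+1}}(y_i)$ along a grid of $[-R,R]$, starting from a fixed minimizer, and interpolate linearly. These maps are $\kappa$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges to a selection as the mesh tends to zero.

In the remaining cases, the upper bounds are Eqs. (5) and (6).

For the lower bounds, we may add coordinates of $x$ or $y$ on which $g$ does not depend. We may also add coordinates of $y$ that appear as separate residuals. A selection for the enlarged instance restricts and projects to a selection for the original one, so these operations do not decrease $\gamma$.

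Part (a) now follows from Eq. (9) with $n=d_y$. Part (b) follows from Eq. (9) with $n=d_y-1$ and one unused coordinate. Part (c) follows from Eq. (11), with $m-3$ unused coordinates and $d_y-m-1$ additional residuals. ∎
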